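# On the all-at-once solution of porous medium and concave infiltration problems by polylogarithmically many linear solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M$ uniform backward Euler steps for $\partial_t\beta(u)+Lu=f$. Here $L$ is a symmetric, diagonally dominant, possibly singular M-matrix of order $N$, the nonlinearity $\beta$ is diagonal, concave and nondecreasing, and $f$ is nondecreasing in time. Let $R$ bound the data and the solution, and put $Q=NMR/\varepsilon$. We show, in two cases, that all time steps together can be computed to residual $\varepsilon$ by polylogarithmically many linear space-time solves, assuming exact arithmetic and exact scalar solves. If the initial state is a stationary lower solution, $O(\log^6Q)$ solves suffice, uniformly in $\beta$. For the porous medium equation with arbitrary nonnegative initial data and a nonnegative source, $C_m\log^{5/2}Q$ solves suffice, where $m$ is the exponent. Both evolutions can therefore be computed in polylogarithmic parallel time.

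**Keywords:** Mildly nonlinear systems, degenerate parabolic equations, parallel-in-time methods, monotone enclosures, variable switching

**MSC (2020):** 65H10, 65M22, 65Y05, 35K65

## 1 Introduction

Given positive integers $N$, $M$ and an initial state $(u^0,v^0)$, we look for vectors $u^n,v^n\in\mathbb R^N$ such that

$$v^n-v^{n-1}+Lu^n=f^n,\qquad (u_i^n,v_i^n)\in\Gamma_i,\qquad 1\le n\le M. \tag{1}$$

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. We make three standing assumptions.

$(A_1)$ The matrix $L$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums.

$(A_2)$ Each $\Gamma_i$ is the graph of a continuous, concave, nondecreasing function $\beta_i$ on $[0,\infty)$, completed by the half-line $\{0\}\times(-\infty,\beta_i(0)]$. The initial state lies on these graphs.

$(A_3)$ We have $f^1\le\dots\le f^M$, and (1) has a solution. A known number $R\ge2$ bounds the absolute values of the entries of $L$, of the $f^n$, and of $u^n,v^n$ for $0\le n\le M$.

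In addition, one of the following will be required.

$(B_1)$ $Lu^0\le f^1$.

$(B_2)$ $\beta_i(u)=c_iu^{1/m}$ with $m>1$ and $R^{-1}\le c_i\le R$; moreover $v^0\ge0$ and $f^1\ge0$.

System (1) arises from two-point finite volumes, or from monotone lumped finite elements, with a constant time step. Assumption $(A_2)$ covers the porous medium, one-phase Stefan and Hele-Shaw problems, and the concave form of Richards' equation without gravity. Condition $(B_1)$ describes infiltration or melting, and it holds in both numerical experiments of Brenner [2]. Condition $(B_2)$ is the porous medium equation with no restriction on the shape of the initial data.

Each step of (1) is a mildly nonlinear system. Brenner [2] proved that Newton's method with nonlinear Jacobi preconditioning solves such a system from any initial guess, and observed that the iteration count hardly depends on the stiffness of $\beta$. He also noted (Remark 3.1 there) that his solutions increase in time, and used this to justify the initial guess. For the stationary obstacle problem, Chen, Peng and Wang [4] obtained nearly linear sequential time, and Vladu [14] obtained $\widetilde O(N^{1/3})$ interior point iterations; see [12] for the related scaling problem. However efficient a one-step solver is, it has to be called $M$ times in succession.

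Parallel-in-time methods [10] try to remove this succession. The nonlinear analysis of parareal [7] rests on smoothness of the propagators, which a degenerate front does not provide uniformly. The closest work to ours is the space-time L-scheme of Javed, Mitra and Pop [8]. It converges for degenerate problems, with a linear rate in the nondegenerate case. We know of no earlier all-at-once iteration with a polylogarithmic bound in the presence of a free boundary.

By a *linear solve* we mean the solution of

$$\alpha^n(x^n-x^{n-1})+Lx^n=b^n,\qquad 1\le n\le M, \tag{2}$$

where the $\alpha^n$ are positive diagonal matrices. This is a linear heat equation with variable capacity. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a sequence on the graphs $\Gamma_i$ satisfying

$$\sum_{n=1}^M\|v^n-v^{n-1}+Lu^n-f^n\|_1\le\varepsilon .$$

We put $Q=NMR/\varepsilon$. Arithmetic is assumed exact. So are two scalar operations: intersecting $\Gamma_i$ with a line, and finding a supporting line of given slope.

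Under $(A_1)$–$(A_3)$, we prove that an $\varepsilon$-solution can be computed with

- $O(\log^6Q)$ linear solves if $(B_1)$ holds, with an absolute constant (Theorem 2.1);
- $C_m\log^{5/2}Q$ linear solves if $(B_2)$ holds (Theorem 3.1).

Linear systems can be solved in polylogarithmic parallel time, so the same is true of these nonlinear evolutions. By comparison, Newton's method started from a dry state needs one iteration for each cell that the front crosses (Remark 2.1). The gain is in the number of dependent iterations, not in total arithmetic.

The argument has three ingredients. First, a linear iteration converges quickly once the slope of $\beta$ is known at each space-time point up to a moderate factor. Second, since $u$ cannot decrease quickly in time, an approximation of its time integral gives bounds on $u$, and hence on these slopes. Third, near the front the bounds are too weak and the slopes must be clipped. The clipping error is controlled by a barrier made of time translates of the unknown solution.

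The time integral is the classical transformation used by Duvaut [6]. The inner iteration is the Peaceman–Rachford method as analyzed in [11]. Averaging translates of a solution of a concave equation is familiar from Krylov's work [9]. The time estimate of Section 3 is a discrete form of the Bénilan–Crandall inequality [1].

Section 2 develops the tools and treats case $(B_1)$. Section 3 treats case $(B_2)$.

## 2 Convergence analysis

Define the potential $w^n=u^1+\dots+u^n$, with $w^0=0$, and set $g^n=v^0+f^1+\dots+f^n$. Summing (1) gives $v^n+Lw^n=g^n$. We will replace the graphs by functions $\gamma_i^n$ and so obtain systems

$$\gamma^n(x^n-x^{n-1})+Lx^n=g^n,\qquad x^0\text{ given}. \tag{3}$$

A *lower solution* satisfies (3) with $\le$ and starts at or below $x^0$. Upper solutions are defined symmetrically.

**Lemma 2.1 (Comparison and stability)**

*(i) If the $\gamma_i^n$ are strictly increasing, every lower solution of (3) lies below every upper solution.*

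*(ii) Let two sequences lie on the same nondecreasing graphs, start from the same $v^0$, and satisfy (1) with sources $f^n$ and $\hat f^n$. Then $\max_n\|v^n-\hat v^n\|_1\le\sum_n\|f^n-\hat f^n\|_1$.*

Proof: Let $x$ be a lower and $y$ an upper solution. If $n$ is the first time at which $x^n\le y^n$ fails, choose $i$ maximizing $x_i^n-y_i^n$. Then $(L(x^n-y^n))_i\ge0$ and $x_i^n-x_i^{n-1}>y_i^n-y_i^{n-1}$, which is a contradiction.

For (ii), multiply the difference of the equations by the common sign vector of $u^n-\hat u^n$ and $v^n-\hat v^n$. The term containing $L$ is nonnegative by diagonal dominance. □

In particular, an $\varepsilon$-solution determines every $v^n$ to within $\varepsilon$.

The potential also explains the behavior of Newton's method. It is remarked in [2] that a change of primary variable, such as that of [3], destroys concavity and with it the convergence guarantee. In fact monotonicity survives in $w$, by the policy improvement argument of [13].

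**Proposition 2.1 (Newton's method in other variables)** *Assume $(A_1)$–$(A_3)$, and let $\Gamma_i=\{(\phi_i(v),v):v\in\mathbb R\}$ with $\phi_i$ convex and $C^1$. Let $\bar v_i$ be a concave increasing $C^1$ bijection of $\mathbb R$ such that $\bar u_i=\phi_i\circ\bar v_i$ is convex. Substitute $(u,v)=(\bar u(\tau),\bar v(\tau))$ in (1). Then Newton's method in $\tau$, applied to all $M$ steps at once, converges from every initial guess.*

Proof: Put $y_k=\bar v(\tau_k)$, and let $T_k$ be the tangent to $\phi$ at $y_k$. The Newton step says that

$$v_{k+1}=y_k+\bar v'(\tau_k)(\tau_{k+1}-\tau_k),\qquad u_{k+1}=T_k(v_{k+1})$$

satisfy the linear equations in (1). Their potential $w_{k+1}$ thus solves $x^n-x^{n-1}=T_k(g^n-Lx^n)$. The matrices $I+\phi'(y_k)L$ have nonnegative inverses, so this system is uniquely solvable and obeys a comparison principle.

Since $T_k\le\phi$, we have $w_{k+1}\le w$. For $k\ge1$, convexity of $\bar u$ and concavity of $\bar v$ give $u_k\le\phi(y_k)$ and $y_k\le v_k$. Hence $u_k\le T_k(v_k)$, and $w_k\le w_{k+1}$. Therefore $(u_k,v_k)$ has a limit $(u_\infty,v_\infty)$.

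Fix a component. If $\limsup y_k<v_\infty$, then $\tau_k$ eventually increases by at least a fixed amount at every step, contradicting $y_k\le v_k$. So $y_k\to v_\infty$ along a subsequence, and $u_\infty=\phi(v_\infty)$. Finally, the update of $\tau_k$ is a scalar Newton step for $\bar v(\tau)=v_{k+1}$. Near $\tau_\infty=\bar v^{-1}(v_\infty)$ it satisfies

$$|\tau_{k+1}-\tau_\infty|\le\tfrac12|\tau_k-\tau_\infty|+C|v_{k+1}-v_\infty|,$$

so the whole sequence converges. □

**Remark 2.1** *For $\phi(v)=\max(v,0)^m$, the proposition covers the $v$-formulation, the $\tau$-formulation and the right-preconditioned method of [2]. Start any of them from $v^0$ at all time levels. If $y_k$ vanishes in a cell, then so does $u_{k+1}$. By induction, $y_k$ vanishes in all cells at graph distance greater than $k$ from the support of the data. The iteration count is therefore at least the distance travelled by the front, measured in cells.*

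### 2.1 Systems with slopes of bounded contrast

**Lemma 2.2** *Let the difference quotients of $\gamma_i^n:\mathbb R\to\mathbb R$ lie in $[\alpha_i^n/\Lambda,\Lambda\alpha_i^n]$, where $\alpha_i^n>0$ and $\Lambda\ge2$. Then (3) has a unique solution $x$. If $\alpha_i^n$, $1/\alpha_i^n$ and the entries of $g$ and $x$ are at most $Q^p$ in absolute value, with $p\ge1$, then $x$ can be computed to accuracy $Q^{-p}$ with $O(p\Lambda\log Q)$ linear solves.*

Proof: Given a space-time vector $z$, solve the scalar equations $\gamma(y)+\alpha y=z$, and set $z'=\gamma(y)-\alpha y$. Then solve (2) with right-hand side $g-z'$. With $u^n=x^n-x^{n-1}$ and $v=g-Lx$, we have $v-\alpha u=z'$. Set $z''=v+\alpha u$. Fixed points of $z\mapsto z''$ correspond to solutions of (3).

Use the norm $\|z\|^2=\sum_{i,n}(z_i^n)^2/\alpha_i^n$. The map $z\mapsto z'$ has Lipschitz constant at most $(\Lambda-1)/(\Lambda+1)$. Denote differences between two runs by $\delta$. Since $L$ is symmetric positive semidefinite and $\delta x^0=0$,

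$$\|\delta z''\|^2-\|\delta z'\|^2=4\sum_n\langle\delta v^n,\delta u^n\rangle=-4\sum_n\langle L\delta x^n,\delta x^n-\delta x^{n-1}\rangle\le0 .$$

Thus $z\mapsto z''$ is a contraction with factor $(\Lambda-1)/(\Lambda+1)$. Start at $z=0$, and use $2\alpha u=z''-z'$ to bound the error. □

We next describe the clipping. Let $\beta:\mathbb R\to\mathbb R$ be concave and strictly increasing. Let $\underline u<\overline u$, let $\alpha$ be the slope of the chord over $[\underline u,\overline u]$, and let $\Lambda\ge2$.

Define $\beta^+$ as the infimum of the affine majorants of $\beta$ with slopes in $[\alpha/\Lambda,\Lambda\alpha]$. Let $p_1$ be the line of slope $\Lambda\alpha$ through the left end of the chord, and $p_2$ the line of slope $\alpha/\Lambda$ through its right end. Put

$$q_j=\max_{[\underline u,\overline u]}(\beta-p_j)\ge0 .$$

Define $\beta^-$ as the minimum of $\beta^+$ and of those $p_j$ for which $q_j>0$. Both functions $\beta^\pm$ have slopes in $[\alpha/\Lambda,\Lambda\alpha]$.

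**Lemma 2.3 (Clipping)** *Let $u\in[\underline u,\overline u]$. Then $\beta^-(u)\le\beta(u)\le\beta^+(u)$. Moreover, let $Z$ be a random variable, with $Z$ and $\beta(Z)$ integrable, such that*

*(a) $\mathbb P(Z=u)\ge1/2$ and $\mathbb E|Z-u|\ge6(\overline u-\underline u)/\Lambda$;*

*(b) on some event of probability at least $6/\Lambda$, the conditional mean of $Z$ is at most $\underline u$.*

*Then*

$$\beta^-(\mathbb EZ)\ge\mathbb E\beta(Z),\qquad \beta^+(2u-\mathbb EZ)\le2\beta(u)-\mathbb E\beta(Z). \tag{4}$$

Proof: Rescale so that $\underline u=\beta(\underline u)=0$ and $\overline u=\beta(\overline u)=1$. Then $q_1\le1$ and $q_2\le1/\Lambda$.

If $\beta^+(u)>\beta(u)$, the supporting slopes of $\beta$ at $u$ are either all greater than $\Lambda$ or all less than $1/\Lambda$. For the corresponding $j$ we have $q_j>0$ and $p_j(u)\le\beta(u)$. This proves the first assertion.

Suppose $q_j>0$. The maximum defining $q_j$ is then attained at some $x_j\in(0,1)$. Thus $\psi_j=p_j+q_j-\beta$ is convex and nonnegative on $\mathbb R$, and vanishes at $x_j$. We claim that

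$$\mathbb E\psi_j(Z)\ge2q_j. \tag{5}$$

For $j=2$, we have $\psi_2(x)\ge\psi_2(0)\ge1/2$ when $x\le0$. By (b) and Jensen's inequality, $\mathbb E\psi_2(Z)\ge3/\Lambda$.

For $j=1$, we have $x_1\le1/\Lambda$ and $\psi_1(0)=q_1$. Hence $\psi_1(x)\ge q_1(1+\Lambda|x|)$ for $x\le0$. For $x\ge0$, the bound $\beta(x)\le1+x$ gives $\psi_1(x)\ge(\Lambda-1)x-1$. As $\psi_1\ge0$ and $q_1\le1$, it follows that

$$\psi_1(x)\ge q_1\big(\Lambda|x|/2-1\big)\qquad\text{for all }x.$$

By (a), $u$ is a median of $Z$, so $\mathbb E|Z|\ge\mathbb E|Z-u|\ge6/\Lambda$. This proves (5).

Jensen's inequality gives $\beta^+(\mathbb EZ)\ge\mathbb E\beta(Z)$, and (5) gives $p_j(\mathbb EZ)\ge\mathbb E\beta(Z)$ whenever $q_j>0$. This is the first inequality of (4).

For the second, it suffices to find an affine $p\ge\beta^+$ such that

$$\mathbb E(p-\beta)(Z)\ge2(p-\beta)(u).$$

If $\beta^+(u)=\beta(u)$, take a supporting line of $\beta^+$ at $u$. Otherwise take $p=p_j+q_j$, with $j$ as at the beginning of the proof. Then $(p-\beta)(u)\le q_j$, and (5) applies. □

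### 2.2 Infiltration problems

**Theorem 2.1** *Assume $(A_1)$–$(A_3)$ and $(B_1)$. An $\varepsilon$-solution of (1) can be computed with $O(\log^6Q)$ linear solves. The implied constant is absolute.*

We first make the slopes finite and the growth in time strict. Let $\eta=Q^{-p}$, where $p$ is a large absolute constant, and let

$$\Sigma(u,v)=(u+\eta v,\ v+\eta u).$$

The curve $\Sigma\Gamma_i$ is the graph of a concave function on $\mathbb R$ with slopes in $[\eta,1/\eta]$. Consider (1) with these graphs, with initial state $\Sigma(u^0,v^0)$, and with sources

$$f^n+\eta\,(2NR^2+n-\tfrac12)\mathbf 1 .$$

It is enough to compute the $u$-components of this modified problem to within $\eta^2$. Indeed, the image under $\Sigma$ of the original solution satisfies the modified equations with total residual at most $\eta(NMR)^{O(1)}$. By Lemma 2.1(ii) and the lower bound on the slopes, the modified solution is bounded by $(NMR)^{O(1)}$, independently of $p$. Complete its approximation to points on the modified graphs and apply $\Sigma^{-1}$. The resulting residual in (1) is at most $\eta(NMR)^{O(1)}$, which is at most $\varepsilon$ for large $p$.

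For the rest of this section, $\beta$, $u^0$ and $v^0$ refer to the modified problem. We embed it in a family indexed by real time. Define a continuous function $g$ by $g(0)=v^0$ and

$$g'(t)=\begin{cases}Lu^0,&t<0,\\ f^{\lceil t\rceil}+\eta(2NR^2+t)\mathbf 1,&0<t<M,\\ g'(M-)+G\mathbf 1,&t>M.\end{cases}$$

The constant $G>0$ is chosen below. By $(A_3)$ and $(B_1)$, the function $g$ is convex, and $g'(t)-g'(t-1)\ge\eta\mathbf 1$ almost everywhere on $(0,M)$.

Set $w(t)=tu^0$ for $t\le0$. Continue $w$ to $t>0$ by requiring

$$\beta(u(t))+Lw(t)=g(t),\qquad u(t)=w(t)-w(t-1). \tag{7}$$

This equation also holds for $t\le0$. At the times $1,\dots,M$ it is the modified scheme. Times beyond $M$ occur only in the analysis.

**Lemma 2.4** *The function $w$ is convex. One can choose $G$ and compute positive numbers $d,D,U$, with $d^{-1},D,U\le Q^{O(1)}$, such that in every component*

$$0\le u'\le D\ \text{ a.e.},\qquad u'\ge d\ \text{ a.e. on }(0,M+1),$$

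$$u(M)-u^0<U\le u(M+1)-u(M).$$

Proof: The solution of each step depends continuously on its data, so $w$ is continuous. For $s>0$, the function $\frac12(w(\cdot+s)+w(\cdot-s))$ equals $w$ on $(-\infty,-s]$. It is an upper solution of (7), because $\beta$ is concave and $g$ is convex. Lemma 2.1(i), applied along each progression of step one, shows that it lies above $w$. Hence $w$ is convex and $u$ is nondecreasing.

Differentiate (7) and sum the components. Since $w'\ge u^0$ and $\mathbf 1^TL\ge0$,

$$\eta u_i'(t)\le\mathbf 1^T\big(g'(t)-Lu^0\big).$$

Differentiating the difference of (7) at $t$ and $t-1$ gives

$$(\eta^{-1}+R)\,u_i'(t)\ge g_i'(t)-g_i'(t-1).$$

The assertions follow with

$$U=1+M\eta^{-1}\mathbf 1^T\big(g'(M-)-Lu^0\big),\qquad G=U(\eta^{-1}+R),$$

$$d=\eta/(\eta^{-1}+R),\qquad D=\eta^{-1}\mathbf 1^T\big(g'(M+)-Lu^0\big).\qquad\square$$

Let $J\ge2$ be the least integer such that $\mathrm e^{J/2}\ge8M(J+1)D/d$. Then $J=O(\log Q)$. For $0<\sigma\le M$, put $S=J\sigma$ and $\bar\sigma=\max(\sigma,1)$, and define

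$$\kappa(s)=\begin{cases}\mathrm e^{-s/\sigma},&s\ge0,\\ \mathrm e^{s/S},&s\le0,\end{cases}\qquad\quad \Omega_\sigma(t)=\int_{\mathbb R}\kappa(s)\,u'(t+s)\,ds .$$

The vector $\Omega_\sigma(t)$ measures the variation of $u$ near $t$. It looks $J$ times further into the past than into the future.

Since $\log\kappa$ is Lipschitz with constant $1/\sigma$, and by Lemma 2.4, we have for $0<t\le M$

$$\Omega_\sigma(t+s)\le\mathrm e^{|s|/\sigma}\Omega_\sigma(t),\qquad \tfrac12d\min(\sigma,1)\le\Omega_\sigma(t)\le D(J+1)\sigma. \tag{8}$$

Replacing $\sigma$ by $\sigma'=\sigma/(1+1/J)$ replaces $\kappa$ by $\kappa^{1+1/J}$. This is at least $\kappa/\mathrm e$ wherever $\kappa\ge\mathrm e^{-J}$. The remaining tails contribute at most $D(J+1)\sigma\mathrm e^{-J}\le\Omega_\sigma(t)/4$. Consequently

$$\Omega_\sigma(t)\le4\,\Omega_{\sigma'}(t),\qquad 0<t\le M. \tag{9}$$

Let $X$ be an exponential random variable of mean one. We call $[\underline u(t),\overline u(t)]$ a *$\sigma$-enclosure* at $t$ if

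$$\mathbb E\,u(t-3S-SX)\le\underline u(t)\le u(t)<\overline u(t)\le u(t)+32\,\Omega_\sigma(t). \tag{10}$$

Fix $\theta=10^{-3}$ and $\Lambda=320J/\theta$.

**Proposition 2.2 (From enclosures of $u$ to enclosures of $w$)** *Suppose that $\sigma$-enclosures are given at the $M$ points of a progression of step one in $(0,M]$. Form $\beta^\pm$ from them at each point and in each component. Let $x^\pm$ solve (7) on this progression, with $\beta$ replaced by $\beta^\pm$ and with the exact initial value. Then, for $t$ in the progression and $t'\in\{t-1,t\}$,*

$$w(t')-2\theta\bar\sigma\Omega_\sigma(t)\le x^+(t')\le w(t')\le x^-(t')\le w(t')+2\theta\bar\sigma\Omega_\sigma(t).$$

Proof: The middle inequalities follow from $\beta^-(u)\le\beta(u)\le\beta^+(u)$ and Lemma 2.1(i).

Let $\xi$ be a random time shift. It equals $\sigma X$ with probability $\theta$, equals $-SX$ with probability $\theta/J$, and is zero otherwise. It has mean zero. Put $W(t)=\mathbb Ew(t+\xi)$. By convexity, $W\ge w$.

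We apply Lemma 2.3 to each component of $Z=u(t+\xi)$. By (10),

$$u(t)-\underline u(t)\le\int_{s<0}\min(1,\mathrm e^3\kappa(s))\,u'(t+s)\,ds\le\mathrm e^3\Omega_\sigma(t).$$

Hence $\overline u-\underline u\le53\,\Omega_\sigma(t)$. On the other hand, $\mathbb E|Z-u(t)|\ge\theta\Omega_\sigma(t)/J$, and $\mathbb P(\xi=0)\ge1/2$. So (a) holds. The event $\{\xi\le-3S\}$ has probability $\mathrm e^{-3}\theta/J\ge6/\Lambda$. On it, the conditional mean of $Z$ is the left-hand side of (10). So (b) holds too.

Now average (7), using the convexity of $g$:

$$W(t)-W(t-1)=\mathbb EZ,\qquad LW(t)\ge g(t)-\mathbb E\beta(Z).$$

By (4), $W$ is an upper solution for $\beta^-$, and $2w-W$ is a lower solution for $\beta^+$. Therefore $2w-W\le x^+$ and $x^-\le W$.

It remains to estimate $W-w$. Let $\mu$ be the nonnegative measure $w''$, translated so that $t$ is the origin. Taylor's formula and the identity $u'(y)=w'(y)-w'(y-1)$ give

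$$(W-w)(t)=\theta\sigma\int\kappa(s)\,d\mu(s),\qquad (W-w)(t-1)=\theta\sigma\int\kappa(s+1)\,d\mu(s),$$

$$\Omega_\sigma(t)=\int\Big(\int_s^{s+1}\kappa\Big)\,d\mu(s).$$

The inner integral is at least $\frac12\min(\sigma,1)\max(\kappa(s),\kappa(s+1))$. Since $\sigma/\min(\sigma,1)=\bar\sigma$, the result follows. □

### 2.3 The enclosure iteration

Let $\sigma_k=M(1+1/J)^{-k}$. In sweep $k$, write $\sigma=\sigma_k$, $\sigma'=\sigma_{k+1}$ and $S'=J\sigma'$. Let $\rho$ be the power of two in $(\sigma/2,\sigma]$, and put $h=\min(\rho,1)$ and $r=\max(\rho,1)$. The sweep works on the times

$$\mathcal T_k=\{t\in h\mathbb Z\cap(0,M]:\ \lceil t\rceil-t\le2J^2\sigma\}.$$

This set is a union of at most $4J^2+1$ progressions of step one, and it contains $1,\dots,M$. Noninteger times appear only after $\sigma$ has dropped below one time step.

Start with $\underline u=u^0$ and $\overline u=u^0+U\mathbf 1$ on $\mathcal T_0$. A sweep has three steps.

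1. On each progression in $\mathcal T_k$, compute $x^\pm$ to accuracy $\zeta=\theta d\sigma/6$ by Lemma 2.2. Subtract $2\zeta$ from the approximation of $x^+$ to obtain $\underline w$. Add $2\zeta$ to that of $x^-$ to obtain $\overline w$. At initial points, set both equal to $w$.

2. For $y\in\mathcal T_k$ with $y+r-1\le M$, compute
$$\underline a(y)=\frac{\underline w(y+r-1)-\overline w(y-1)}r,\qquad \overline a(y)=\frac{\overline w(y+r-1)-\underline w(y-1)}r .$$

3. For $t\in\mathcal T_{k+1}$, let $t^*$ be the least point of $h\mathbb Z$ with $t^*\ge t$. Set $\overline u(t)=\overline a(t^*)$ if $t^*+r-1\le M$, and $\overline u(t)=u^0+U\mathbf 1$ otherwise. Let $\underline u(t)$ be the componentwise maximum of $u^0$ and of the vectors
$$\underline a(y),\qquad y\in\rho\mathbb Z\cap[t-2S',t-S'],\quad y>0 .$$

The points used in step 3 belong to $\mathcal T_k$, because $2J^2\sigma=2J^2\sigma'+2S'$. The points $y$ also satisfy $y+r-1\le t$, because $r-1\le\sigma\le S'$.

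**Proposition 2.3** *Sweep $k$ turns $\sigma_k$-enclosures on $\mathcal T_k$ into $\sigma_{k+1}$-enclosures on $\mathcal T_{k+1}$.*

Proof: We argue in a fixed component. By Proposition 2.2 and (8), $\underline w<w<\overline w$ on $\mathcal T_k$, and the errors at $y$ and $y-1$ are at most $3\theta\bar\sigma\Omega_\sigma(y)$.

The exact counterpart of the quotients in step 2 is the mean of $u(y),\dots,u(y+r-1)$. Since $r\ge\bar\sigma/2$ and $r-1\le\sigma$, each quotient differs from that mean by at most

$$6(1+\mathrm e)\theta\,\Omega_\sigma(y)\le23\theta\,\Omega_\sigma(y). \tag{12}$$

*The upper bound.* If $t^*+r-1\le M$, then (8) and (12) give

$$u(t)<\overline u(t)\le u(t+2\sigma)+23\mathrm e\theta\,\Omega_\sigma(t).$$

Otherwise $t^*+r-1$ is an integer greater than $M$, so $t+2\sigma\ge M+1$. Lemma 2.4 then gives

$$0<\overline u(t)-u(t)\le U\le u(t+2\sigma)-u(t).$$

Now $u(t+2\sigma)-u(t)\le\mathrm e^2\Omega_\sigma(t)$. In both cases, by (9),

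$$\overline u(t)-u(t)\le8\,\Omega_\sigma(t)\le32\,\Omega_{\sigma'}(t).$$

*The lower bound.* Each candidate in step 3 is at most $u(t)$. Put $t_0=t-3S'$. If $t_0\le0$, the candidate $u^0$ already satisfies (10). Suppose therefore that $t_0>0$, and define

$$A(y)=u(y)-u(t_0),\qquad B=u(t_0)-\mathbb Eu(t_0-S'X)\ge0 .$$

Choose $y$ to maximize $A(y)\mathrm e^{-y/(2\sigma')}$ over the points of $\rho\mathbb Z$ with $y\ge t-2S'$.

We check that $y<t-S'$. The first admissible point $y_0$ satisfies $A(y_0)\ge dS'$. A point $y=t_0+\nu S'$ with $\nu\ge2$ satisfies, since $\rho\le2\sigma'$,

$$A(y)\,\mathrm e^{-(y-y_0)/(2\sigma')}\le D\nu S'\mathrm e^{1-(\nu-1)J/2}\le2DS'\mathrm e^{1-J/2}<dS'.$$

So the maximizer is one of the points used in step 3.

Maximality and monotonicity give $A(y+s)\le A(y)\mathrm e^{1+s/(2\sigma')}$ for all $s\ge0$. Split the integral defining $\Omega_{\sigma'}(y)$ at the time $t_0$. This yields

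$$\Omega_{\sigma'}(y)\le B+\mathbb EA(y+\sigma'X)\le B+2\mathrm eA(y).$$

By (9) and (12),

$$\underline a(y)\ge u(t_0)+A(y)-92\theta\big(B+2\mathrm eA(y)\big)\ge u(t_0)-B .$$

This is the first inequality of (10) at the scale $\sigma'$. □

Proof of Theorem 2.1: The initial intervals are $\sigma_0$-enclosures. Indeed $t-3S\le0$, and $U\le u(t+2M)-u(t)\le\mathrm e^2\Omega_M(t)$. By Proposition 2.3, the enclosure property holds in every sweep.

Once $\sigma_k\le1$, the error of $\underline w$ at integer times is at most $3\theta D(J+1)\sigma_k$. It is below $\eta^2/2$ after $O(J\log Q)$ sweeps. Taking differences then gives $u$ to within $\eta^2$.

Each sweep solves $O(J^2)$ systems of the form (3). Their chord slopes lie in $[\eta,1/\eta]$. Their solutions, and $1/\zeta$, are bounded by $Q^{O(1)}$. By Lemma 2.2, each costs $O(J\log Q)$ linear solves. The total is $O(J^4\log^2Q)=O(\log^6Q)$. □

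## 3 The porous medium equation with general initial data

We return to the original graphs. Under $(B_2)$ the solution need not increase in time, but homogeneity limits how fast it can decrease. Throughout this section, $C_m$ denotes constants depending only on $m$.

**Theorem 3.1** *Assume $(A_1)$–$(A_3)$ and $(B_2)$. An $\varepsilon$-solution of (1) can be computed with at most $C_m\log^{5/2}Q$ linear solves.*

For the analysis, continue the scheme beyond $M$ with $f^n=f^M$. Each step is uniquely solvable, being the optimality condition of a strictly convex coercive problem. We have $v^n=\beta(u^n)\ge0$ throughout: a negative $v_i^n$ would force $u_i^n=0$ and $(Lu^n)_i\le0$, hence $v_i^n\ge v_i^{n-1}$.

**Lemma 3.1** *There are explicit constants $K=K(m)\ge1$ and $n_1\le C_m\log Q$ such that $u^n\le Ku^{n+j}$ whenever $0\le j<n-n_1$.*

Proof: Set $\lambda_1=R^3$, and define $\lambda_{n+1}>0$ by

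$$\lambda_{n+1}(1+\lambda_{n+1})^{m-1}=\lambda_n .$$

We show by induction that $Lu^n-f^n\le\lambda_nv^n$. For $n=1$, this follows from $(Lu^1)_i\le Ru_i^1\le R^3v_i^1$.

Suppose it holds for $n$, and put $\omega=(1+\lambda_{n+1})^{-1}$. Then $\omega+\lambda_n\omega^m=1$, so

$$\beta(\omega^mu^n)+L(\omega^mu^n)\le\omega v^n+\omega^m(\lambda_nv^n+f^n)\le v^n+f^{n+1}.$$

Comparison gives $v^{n+1}\ge\omega v^n$. Hence $Lu^{n+1}-f^{n+1}=v^n-v^{n+1}\le\lambda_{n+1}v^{n+1}$.

While $\lambda_{n+1}\ge1$, we have $\lambda_{n+1}\le2^{1-m}\lambda_n$. So $\lambda_{n_1}\le1$ for some $n_1\le C_m\log Q$. Afterwards,

$$\frac1{\lambda_{n+1}}-\frac1{\lambda_n}=\frac{1-(1+\lambda_{n+1})^{1-m}}{\lambda_{n+1}}\ge1-2^{1-m}.$$

Multiplying the inequalities $u^n\le(1+\lambda_{n+1})^mu^{n+1}$ proves the lemma with $K=\exp\big(m/(1-2^{1-m})\big)$. □

Suppose that we know $\hat w$ with $|\hat w^n-w^n|\le E$ componentwise for $0\le n\le M$. Put

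$$s_n=\min\big(\max(1,n-n_1),\ M-n+1\big),\qquad \overline u^n=K\min_{1\le s\le s_n}\frac{\hat w^{n-1+s}-\hat w^{n-1}+3E}s .$$

By Lemma 3.1, for $1\le s\le s_n$,

$$u^n+\frac EM\le\overline u^n\le K\,\frac{w^{n-1+s}-w^{n-1}+5E}s. \tag{13}$$

For $0<\delta\le1/4$, let $\gamma_i^n$ equal $\beta_i$ on $[\delta\overline u_i^n,\overline u_i^n]$, and extend it to $\mathbb R$ by its tangents at the two ends. Then $\gamma_i^n\ge\beta_i$ on $[0,\infty)$, and Lemma 2.2 applies with $\Lambda=\delta^{-1/2}$.

**Proposition 3.1** *If $\delta=(C_m\log Q)^{-1}$ with $C_m$ large enough, the solution $x$ of (3) with $x^0=0$ satisfies $0\le w-x\le E/4$.*

Proof: Comparison gives $x\le w$. Put $\chi_i^n=(\gamma_i^n)'(u_i^n)>0$, and define

$$(\mathcal Ly)_i^n=y_i^n-y_i^{n-1}+(Ly^n)_i/\chi_i^n .$$

This operator obeys Lemma 2.1(i). Call a point $(i,n)$ *dry* if $u_i^n<\delta\overline u_i^n$. Concavity of $\gamma$ gives

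$$\mathcal L(w-x)\le\frac{\gamma(u)-\beta(u)}\chi\le\begin{cases}m\delta\overline u&\text{at dry points},\\0&\text{elsewhere.}\end{cases} \tag{14}$$

We construct a barrier from truncated forward increments of $w$:

$$\Delta_s^n=w^{n+s}-w^n,\qquad P_s^n=\min(\Delta_s^n,E),\qquad Y^n=\sum_{s=1}^M\frac{P_s^n}s+E\sum_{j=1}^n\frac1{s_j}\,\mathbf 1 .$$

With $H=\sum_{s\le M}1/s$, we have

$$0\le Y\le E(3H+n_1)\le C_mE\log Q .$$

Fix a point and omit the index $i$. If $\Delta_s^n\ge E$, then $P_s^n$ attains its spatial maximum there, so

$$(\mathcal LP_s)^n\ge E-P_s^{n-1}\ge0. \tag{15}$$

If $\Delta_s^n<E$, then $P_s$ touches $\Delta_s$ from below at this point. Since $f\ge0$, we have $L\Delta_s^n\ge v^n-v^{n+s}$, and therefore

$$(\mathcal LP_s)^n\ge u^{n+s}-u^n-(v^{n+s}-v^n)/\chi. \tag{16}$$

At a point that is not dry, $\chi=\beta'(u^n)$, and the right-hand side of (16) is nonnegative by concavity. So $\mathcal LY\ge0$ there.

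At a dry point, $\chi=\beta'(\delta\overline u)$. The tangent to $\beta$ of slope $\chi/2$ gives $\beta(y)/\chi\le y/2+C_m\delta\overline u$ for all $y\ge0$. Thus (16) implies

$$(\mathcal LP_s)^n\ge\tfrac12u^{n+s}-C_m\delta\overline u. \tag{17}$$

Let $k\ge1$ be the first index with $\Delta_k^n\ge E$, and set $k=\infty$ if there is none. Suppose $k\le M$. Use (17) for $s<k$ and (15) for $s\ge k$. Since $P_k^{n-1}\le\Delta_{k-1}^n+u^n$ and $\Delta_{k-1}^n<E$,

$$\sum_{s=1}^M\frac{(\mathcal LP_s)^n}s\ge\frac{\frac12\Delta_{k-1}^n+E-\Delta_{k-1}^n}k-C_mH\delta\overline u\ge\frac E{2k}-C_mH\delta\overline u .$$

If $k>M$, the same sum is at least $-C_mH\delta\overline u$. The spatially constant part of $Y$ contributes at least $E/s_n$. In either case, with $s=\min(k,s_n)$,

$$(\mathcal LY)^n\ge\frac E{2s}-C_mH\delta\overline u .$$

For this $s$, inequality (13) gives

$$\overline u\le K(u^n+\Delta_{s-1}^n+5E)/s\le K\delta\overline u+6KE/s .$$

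Hence $\overline u\le12KE/s$ once $K\delta\le1/2$. If $H\delta$ is small enough in terms of $m$, we conclude that $\mathcal LY\ge\overline u/(48K)$ at every dry point.

Together with (14), comparison now yields

$$w-x\le48Km\delta\,Y\le C_m\delta E\log Q .$$

This is at most $E/4$ for the stated choice of $\delta$. □

Proof of Theorem 3.1: Start from $\hat w=0$ and $E=MR$. Computing $x$ to accuracy $E/4$ halves $E$. After $C_m\log Q$ repetitions, $E$ is below any prescribed power $Q^{-C_m}$. The vectors

$$\hat u^n=\max(\hat w^n-\hat w^{n-1},0),\qquad \hat v^n=\beta(\hat u^n)$$

then form an $\varepsilon$-solution, by Hölder continuity of $\beta$.

By (13), all quantities entering Lemma 2.2 are bounded by $Q^{C_m}$. Since $\Lambda\le C_m\log^{1/2}Q$, each repetition costs at most $C_m\log^{3/2}Q$ linear solves. □

**Corollary 3.1 (Parallel time)** *Count arithmetic operations, comparisons and the scalar operations of Section 1 at unit cost. With a number of processors polynomial in $N$, $M$ and $\log Q$, an $\varepsilon$-solution can be computed in parallel time $O(\log^8Q)$ under the assumptions of Theorem 2.1, and in parallel time $C_m\log^{9/2}Q$ under those of Theorem 3.1.*

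Proof: By Csanky's theorem [5], a nonsingular real system of order $n$ can be solved in $O(\log^2n)$ parallel arithmetic steps with polynomially many processors. Apply it to (2) with $n=NM$. The remaining operations are componentwise operations, sums, minima and maxima, all of logarithmic depth. □

## 4 Conclusion

For concave infiltration problems, and for the porous medium equation with general nonnegative data, the whole implicit evolution reduces to polylogarithmically many linear heat equations. Neither proof uses any regularity of the free boundary. In the infiltration case the bound is also independent of the stiffness of the nonlinearity.

The results require a symmetric matrix, uniform time steps and sources that do not decrease in time. They do not cover gravity, nonconcave storage laws, or general concave laws with arbitrary initial data. The constants have not been optimized and are large, and no numerical experiment is reported. The theorems are statements about complexity, and a practical version of the enclosure iteration remains to be developed.
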